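\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sect}[1]{\vskip 3em \noindent \textbf{#1}\vskip 1em}
\newcommand{\head}[1]{\vskip 1em \noindent \textbf{#1}}
\newcommand{\stat}[1]{\vskip 1em \noindent \textsc{#1}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\noindent \textbf{{\large An optimal limit law for cure-rate estimation
under Case-1 interval censoring}}

\vskip 1em \noindent {\it Running title}: Optimal limit law for cure-rate
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 2em \noindent \textbf{ABSTRACT. We study limiting distributions of
nonparametric cure-rate estimators based on current-status data. We first
find necessary and sufficient conditions on the cut-off point for the normal
and half-normal limits of Sen and Tan (2007). These conditions involve the
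unknown distributions, so we propose a likelihood-ratio estimator that needs
no cut-off point. Its error, measured on the Kullback--Leibler scale and
centred at $\sqrt{2\log\log n}$, is asymptotically standard normal. Under
sufficient follow-up alone this holds along a set of sample sizes of
logarithmic density one, and under a mild tail condition it holds along all
sample sizes. Over classes of Koziol--Green type with unknown exponent, no
estimator can improve any quantile of this law in the minimax sense. This
determines the exact adaptive constant and the second-order term.}

\sect{1. Introduction}

In many time-to-event studies some of the subjects never experience the
event. Their proportion $p=P\{X=\infty\}$, where $X$ is the event time, is
called the \emph{cure-rate}. In the \emph{mixture model} of Berkson and Gage
(1952) one writes $P\{X\leq y\}=(1-p)F(y)$ with $F$ a proper distribution
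function. Under \emph{Case-1 interval censoring} each subject is examined
once, at a random time $Y$ with distribution $G$, and we learn only whether
the event has already occurred. Information on $p$ then comes from the late
examinations, and how late they must be depends on the unknown $F$ and $G$.

The nonparametric theory for right-censored data is given in Maller and Zhou
(1996). For current-status data, Lam and Xue (2005) and Ma (2009) treat
semi-parametric regression models. The nonparametric problem was taken up by
Sen and Tan (2007). They show that the maximum-likelihood estimator is
inconsistent and propose two estimators built from tail-averages beyond a
cut-off point. Their main result (Theorem 3 of that paper) gives normal and
half-normal limits for a deterministic cut-off.

The problem is one of estimating a monotone function at a boundary. Limit
laws for boundary-corrected estimators are given by Woodroofe and Sun (1993),
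Kulikov and Lopuha\"a (2006) and Babii and Kumar (2023), who tune the
correction to an assumed degree of smoothness. For unknown smoothness the
closest work is Armstrong (2015). In Gaussian regression with H\"older
exponent $\alpha\leq1$, he shows that the best adaptive rate for tests and
one-sided confidence bounds is $(\log\log n/n)^{\alpha/(2\alpha+1)}$. His
upper and lower bounds have different constants, and he conjectures that a
sharp constant exists. Armstrong and Koles\'ar (2018) find the limit law of
the maximum over bandwidths of centred kernel statistics. The same rate
arises for the tail index (Carpentier and Kim, 2015). Under moment losses,
where adaptation costs a logarithm instead, sharp pointwise constants go back
to Lepski and Spokoiny (1997).

In this paper we obtain the limiting distribution of an adaptive estimator
and prove that it is optimal. Let $J(t)$ be the Kullback--Leibler distance
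from the law of one observation to the models with cure-rate at least $1-t$.
Our estimator $\hat p$ is a function of the data alone and satisfies
$$\sqrt{2nJ(1-\hat p)}-\sqrt{2\log\log n}\ \tod\ \mbox{Normal }(0,1).$$
For every pair $(F,G)$ with sufficient follow-up, this holds outside a set of
$n$ of logarithmic density zero. No continuity, smoothness or domain of
attraction is assumed, and under a mild tail condition there is no
exceptional set. For power tails it gives $\hat p-p=r_n+s_nZ_n$, with $r_n$
and $s_n$ explicit and $Z_n$ asymptotically standard normal. When the power
is unknown, we show that the largest probability that any estimator can
guarantee for an error of at most $r_n+zs_n$ tends to $\Phi(z)$, for every
real $z$. Here $\Phi$ is the standard normal distribution function.

Several devices are borrowed. Inverting a likelihood ratio for current-status
data is due to Banerjee and Wellner (2001). Scanning over scales, and doing
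so on a sparse grid, follow D\"umbgen and Spokoiny (2001) and Rivera and
Walther (2013). Geometric step approximations of monotone functions appear in
Birg\'e (1987). The perturbations in our lower bound are those of Lepski and
Tsybakov (2000) and Armstrong (2015). A Gaussian transition at
$\sqrt{2\log M}$ is familiar from the detection of one of $M$ orthogonal
signals (see Ingster and Suslina, 2003).

Section 2 describes the model, determines when the limits of Sen and Tan
hold, and defines the new estimator. Section 3 fixes its threshold and
introduces the scale on which its error is measured. The limit law and
two-sided confidence intervals are derived in Section 4, and optimality is
proved in Section 5.

\sect{2. Model, preliminary results and the estimator}

We observe $n$ iid copies $(\delta_j,Y_j)$ of $(\delta,Y)$, where
$\delta=I(X\leq Y)$, and $X\in[0,\infty]$ and $Y\in[0,\infty)$ are
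independent. Let $0<p<1$ and put
$$\theta=1-p,\qquad \sigma^2=p(1-p),\qquad H=\theta F,\qquad
\bar F=1-F,\qquad \bar G=1-G.$$
Arrange the sample in \emph{decreasing} order of $Y$, breaking ties by index,
and call the resulting indicators $d_1,\ldots,d_n$. Given the $Y$'s, they are
independent Bernoulli variables whose means
$\mu_1\geq\cdots\geq\mu_n$ are the ordered values of $H(Y_j)$. We may take
$d_i=I(\zeta_i\leq\mu_i)$, where $\zeta_1,\zeta_2,\ldots$ are iid uniform and
independent of the $Y$'s. The letters $c,C$ denote positive constants, and
$\|\cdot\|$ is the Euclidean norm.

\head{Estimators with a cut-off point.} Let $G$ be continuous. For a cut-off
point $y_n$ put $k=n\bar G(y_n)$, $N_n=\sum_jI(Y_j\geq y_n)$ and
$S_j=\sum_{i\leq j}(d_i-\theta)$. The normed estimators of Sen and Tan are
$$Z_{1n}=\frac{S_{N_n}}{\sigma\sqrt{N_n}},\qquad
Z_{2n}=\frac{\sqrt{N_n}}{\sigma}\max_{N_n\leq j\leq n}\frac{S_j}{j}.$$
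Define the non-decreasing function $b(u)=\theta-H(G^{-1}(1-u))$, $0<u<1$, and
let $B_n=(n/k)\int_0^{k/n}b(u)du$.

\stat{Theorem 1.} Let $G$ be continuous and $k\to\infty$.
\begin{itemize}
\item[(a)] If $\sqrt kB_n\to\beta<\infty$, then
$Z_{1n}\tod\mbox{Normal }(-\beta/\sigma,1)$. If $\sqrt kB_n\to\infty$, then
$Z_{1n}\toP-\infty$. Hence the limit is standard normal if and only if
$\sqrt kB_n\to0$.
\item[(b)] $Z_{2n}\tod|\mbox{Normal }(0,1)|$ if and only if $k/n\to0$ and
$\sqrt k\,b(ck/n)\to0$ for every $c>0$.
\end{itemize}

\noindent \textsc{Proof:} We have $N_n/k\toP1$. Also
$\theta-\mu_i=b(U_{(i)})$ almost surely, where the $U_{(i)}$ are the
order-statistics of the uniform variables $\bar G(Y_j)$.

\noindent (a) Given $N_n$, the sum $\sum_{i\leq N_n}d_i$ is Binomial
$(N_n,\theta-B_n)$. Use the central limit theorem in the first case and
Chebyshev's inequality in the second. The last statement follows by passing
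to subsequences.

\noindent (b) Let $S'_j=\sum_{i\leq j}(I(\zeta_i\leq\theta)-\theta)$, so that
$S'_j\geq S_j$. Suppose the conditions hold, and fix $c>1$. With probability
tending to one $U_{(\lfloor ck\rfloor)}\leq2ck/n$, so Markov's inequality
gives $\max_{j\leq ck}(S'_j-S_j)=o_P(\sqrt k)$. By Donsker's theorem,
$Z_{2n}$ with the maximum restricted to $j\leq ck$ converges to
$\max_{1\leq s\leq c}W(s)/s$, where $W$ is Brownian motion. For the remaining
indices, Doob's inequality for the reverse martingale $S'_j/j$ gives
$kE\sup_{j>ck}(S'_j/j)^2\leq4\sigma^2/c$. Letting $c\to\infty$, we get
$Z_{2n}\tod\sup_{s\geq1}W(s)/s$. By time inversion and reflection this law is
half-normal, as in Robbins \emph{et al.} (1968).

Suppose the conditions fail. Then there are $c>1$ and $a>0$ such that, along
a subsequence, either $n\leq ck$, or $k/n\to0$ and $b(ck/n)\geq a/\sqrt k$.
Let $M=\min(n,\lceil2ck\rceil)$. In both cases, with probability tending to
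one, $N_n\geq k/2$ and $\mu_i\leq\theta-a/\sqrt k$ for $M<i\leq n$. Condition
on such $Y$'s. By Donsker's theorem, the probability that $S'_j\leq-\sqrt k$
for all $k/2\leq j\leq M$ stays bounded away from zero. Since
$Ee^{s(d_i-\mu_i)}\leq e^{s^2/8}$, the sequence
$\exp\{8ak^{-1/2}(S_j-S_M)\}$, $j\geq M$, is a supermartingale. So,
independently of the preceding event, $\max_{j\geq M}(S_j-S_M)\leq\sqrt k$
with probability at least $1-e^{-8a}$. Hence $P\{Z_{2n}\leq0\}$ stays bounded
away from zero, which rules out the half-normal limit.\done

\stat{Remark 1.} Theorem 3 of Sen and Tan (2007) assumes only that
$k\to\infty$ and that $G$ lies in a maximum domain of attraction. By Theorem
1 the second assumption is not needed, but a condition on the bias must be
added. In the Koziol--Green model $\bar F=\bar G^\alpha$, each of the two
limits holds exactly when $k=o(n^{2\alpha/(2\alpha+1)})$. At the cut-off
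minimizing their criterion $\sigma^2/k+B_n^2$, the limit of $Z_{1n}$ is
Normal $(-(2\alpha)^{-1/2},1)$.

\head{The proposed estimator.} From now on $G$ is arbitrary unless stated
otherwise. For $0\leq s\leq1$ and $0<t<1$ let
$$\kl(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t},$$
and put $\kl_+(s,t)=\kl(s,t)I(s>t)$ and $\kl_-(s,t)=\kl(s,t)I(s<t)$. We shall
often use
\begin{equation}\label{quad}
\kl(s,t)\geq2(s-t)^2,\qquad
\kl(s,t)=\frac{(s-t)^2}{2t(1-t)}\{1+O(|s-t|)\},
\end{equation}
the latter uniformly for $t$ in compact subsets of $(0,1)$.

Let $n\geq16$ and
$$\ell=\log\log n,\qquad K=\lceil\ell^{2/5}\rceil,\qquad
m=\lceil\ell^{1/10}\rceil.$$
Note that $K\log\ell=o(\sqrt\ell)$ and that $2^m$ grows faster than any power
of $\ell$. Call an integer \emph{round} if it equals $h2^i$ for integers
$1\leq h\leq2\ell$ and $i\geq0$. Each interval $[2^j,2^{j+1})$ contains at
most $2\ell$ round integers. For each integer $q\geq1$ there is a round
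integer in $[q-q/\ell,q]$, namely $2^i\lfloor q2^{-i}\rfloor$ with $i\geq0$
the least integer such that $q2^{-i}\leq2\ell$.

For integers $0\leq j\leq\log_2n$, let $\Pi_j$ consist of the non-empty sets
of at most $K$ round integers in $[2^j,2^{j+m})\cap[1,n]$. Let
$\Pi=\bigcup_j\Pi_j$. Then
\begin{equation}\label{count}
|\Pi_j|\leq(2\ell m)^K,\qquad
\ell\leq\log|\Pi|\leq\ell+O(K\log\ell),
\end{equation}
where the lower bound comes from the sets $\{2^j\}$. A set
$\pi=\{q_1<\cdots<q_r\}$ defines the \emph{blocks} of indices
$(0,q_1],(q_1,q_2],\ldots,(q_{r-1},q_r]$. Below, $\sum_B$ runs over these
blocks and $\bar d_B$ is the average of the $d_i$ over $B$; similar notation
is used for other vectors. Put
$$T_\pi(t)=\sum_B|B|\,\kl_+(\bar d_B,t),\qquad
T(t)=\max_{\pi\in\Pi}T_\pi(t).$$
Large values of the log-likelihood ratio $T(t)$ are evidence that $\theta>t$.
For a threshold $x>0$ define
$$\hat\theta(x)=\inf\{t\in(0,1):2T(t)\leq x^2\},\qquad
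\hat p(x)=1-\hat\theta(x).$$
The function $T$ is continuous and non-increasing, with $T(1-)=0$. Hence
\begin{equation}\label{switch}
\hat\theta(x)>t\quad\mbox{if and only if}\quad2T(t)>x^2.
\end{equation}
Moreover $T(t)$ is non-decreasing in each $d_i$. Raising the means $\mu_i$
therefore makes $T(t)$ and $\hat\theta(x)$ stochastically larger. We refer to
this as \emph{monotonicity}.

\sect{3. Choice of threshold}

Let $\Gamma$ be a sum of $K$ independent standard exponential variables, so
that $P\{\Gamma>v\}=e^{-v}\sum_{r<K}v^r/r!$. This formula and Markov's
inequality for $e^{(1-1/\ell)\Gamma}$ give, for $0\leq y\leq v$,
\begin{equation}\label{gamma}
e^{-v}\leq P\{\Gamma>v\}\leq\ell^Ke^{-(1-1/\ell)v},\qquad
P\{\Gamma>v-y\}\leq e^yP\{\Gamma>v\}.
\end{equation}
We define the threshold $\lambda=\lambda_n>0$, and with it our estimator, by
\begin{equation}\label{lambda}
|\Pi|\,P\{\Gamma>\lambda^2/2\}=e^{-K},\qquad \hat p=\hat p(\lambda).
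\end{equation}

\stat{Lemma 1.}
\begin{itemize}
\item[(a)] $\lambda=\sqrt{2\ell}+o(1)$.
\item[(b)] If the $d_i$ are independent Bernoulli $(\mu_i)$ with
$0<\mu_i<1$, then each of
$R^\pm_\pi:=\sum_B|B|\,\kl_\pm(\bar d_B,\bar\mu_B)$ is stochastically no
larger than $\Gamma$.
\item[(c)] For all $p,F,G$, all $n\geq16$ and all $x>0$,
$P\{\hat p(x)<p\}\leq|\Pi|\,P\{\Gamma>x^2/2\}$. In particular
$P\{\hat p<p\}\leq e^{-K}$.
\end{itemize}

\noindent \textsc{Proof:} (a) By Eq.(\ref{count}) and Eq.(\ref{gamma}),
$\lambda^2=2\ell+O(K\log\ell)$.

\noindent (b) Theorem 1 of Hoeffding (1963), which allows unequal means,
gives $P\{\bar d_B\geq y\}\leq\exp\{-|B|\kl(y,\bar\mu_B)\}$ for
$\bar\mu_B\leq y\leq1$, and likewise for the lower tail. So each summand
exceeds $v$ with probability at most $e^{-v}$. There are at most $K$
summands, and they are independent.

\noindent (c) By Eq.(\ref{switch}) the event is $\{2T(\theta)>x^2\}$. By
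monotonicity we may take all $\mu_i=\theta$. Then $T_\pi(\theta)=R_\pi^+$,
and we sum the bound of Part (b) over $\Pi$.\done

\head{The scale of the error.} We make the usual assumption of sufficient
follow-up, without which $p$ is not identifiable.

\stat{Assumption A.1.} $Q(\varepsilon):=P\{H(Y)>\theta-\varepsilon\}>0$ for
every $\varepsilon>0$.

\vskip 1em Let $J(t)=E\,\kl_+(H(Y),t)$ for $0<t<1$, and $J(0)=\infty$. Under
A.1, $J$ decreases continuously and strictly from $\infty$ to $0$ on
$(0,\theta]$, and vanishes thereafter. So for each $x>0$ there is a unique
$e_n(x)\in(0,\theta)$ with
$$2nJ(\theta-e_n(x))=x^2.$$
It increases with $x$, and $e_n(\ell)\to0$. By Eq.(\ref{quad}), as
$\varepsilon\downarrow0$,
\begin{equation}\label{JV}
2J(\theta-\varepsilon)=\sigma^{-2}V(\varepsilon)\{1+O(\varepsilon)\},
\end{equation}
where $V(\varepsilon)=E(H(Y)-\theta+\varepsilon)_+^2
=2\int_0^\varepsilon sQ(\varepsilon-s)ds$.

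\stat{Example 1.} Let $G$ be continuous and $\bar F=\min(1,L\bar G^\alpha)$
on $[0,\infty)$, with $L,\alpha>0$. For small $\varepsilon$,
$$Q(\varepsilon)=\Big(\frac{\varepsilon}{\theta L}\Big)^{1/\alpha},\qquad
V(\varepsilon)=\frac{2\alpha^2}{(\alpha+1)(2\alpha+1)}\,
\varepsilon^2Q(\varepsilon).$$
Put $\kappa=2\alpha/(2\alpha+1)$ and
\begin{equation}\label{rn}
r_n=(\theta L)^{1/(2\alpha+1)}
\left[\frac{(\alpha+1)(2\alpha+1)}{\alpha^2}\,
\frac{\sigma^2\log\log n}{n}\right]^{\alpha/(2\alpha+1)},\qquad
s_n=\frac{\kappa r_n}{\sqrt{2\ell}}.
\end{equation}
Then Eq.(\ref{JV}) gives
\begin{equation}\label{en}
e_n(x)=r_n\big(x/\sqrt{2\ell}\big)^\kappa\{1+O(n^{-c})\},
\end{equation}
uniformly for $0<x\leq\ell$ and for $(\alpha,p)$ in compact subsets of
$(0,\infty)\times(0,1)$.

\vskip 1em In general $Q$ may be very irregular. We call the sample size $n$
\emph{regular} if
$$Q(e_n(\ell))\leq2^{m/2}\,Q(e_n(1/\ell)).$$

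\stat{Lemma 2.} Assume A.1.
\begin{itemize}
\item[(a)] The non-regular $n$ have logarithmic density zero, i.e., the sum
of $1/n$ over non-regular $n\leq e^S$ is $o(S)$ as $S\to\infty$.
\item[(b)] All large $n$ are regular if, on some interval
$(0,\varepsilon_0)$, either $Q(2\varepsilon)\leq CQ(\varepsilon)$ or $\log Q$
is concave.
\end{itemize}

\noindent \textsc{Proof:} (a) For real $s$ let $\psi(s)=-\log Q(\varepsilon)$,
where $2J(\theta-\varepsilon)=e^{-s}$. Then $\psi$ is non-negative and
non-decreasing. For large $s$ we have
$e^{-s}\leq2\kl(\theta,\theta-\varepsilon)Q(\varepsilon)\leq Q(\varepsilon)$,
so $\psi(s)\leq s$. A non-regular $n$ satisfies
$$\psi(\log n+2\log\ell)-\psi(\log n-2\log\ell)>(m/2)\log2.$$
Let $w=1+2\log\log S$. If $n$ is non-regular and $\sqrt S\leq\log n\leq S$,
then $\psi(s+w)-\psi(s-w)\geq c(\log S)^{1/10}$ throughout
$[\log n,\log(n+1)]$, an interval of length at least $1/(2n)$. On the other
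hand,
$$\int_0^{S+1}\{\psi(s+w)-\psi(s-w)\}ds\leq2w\,\psi(S+1+w)=O(wS).$$
The sum in question is therefore $O(\sqrt S+wS(\log S)^{-1/10})=o(S)$.

\noindent (b) We have
$\varepsilon^2Q(\varepsilon/2)/4\leq V(\varepsilon)\leq
\varepsilon^2Q(\varepsilon)$, so in the first case $V/Q$ is of exact order
$\varepsilon^2$. In the second case $Q(\varepsilon-s)/Q(\varepsilon)$ is
non-decreasing in $\varepsilon$, and hence so is $V/Q$. In both cases, by
Eq.(\ref{JV}),
$$\frac{Q(e_n(\ell))}{Q(e_n(1/\ell))}\leq
C\,\frac{V(e_n(\ell))}{V(e_n(1/\ell))}=O(\ell^4),$$
which is eventually below $2^{m/2}$.\done

\vskip 1em The first condition in Part (b) covers every regularly varying
$Q$, including the case $P\{F(Y)=1\}>0$. The second covers, for instance,
Pareto $F$ with exponential $G$, where $e_n(\lambda)$ tends to zero only
logarithmically.

\sect{4. Limiting distributions}

The family $\Pi$ is small enough to give Lemma 1, Part (a). The next lemma
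shows that it is also rich enough to approximate monotone shapes closely.

\stat{Lemma 3.} Let $f_1\geq\cdots\geq f_n\geq0$ have exactly $N$ positive
terms, and let $a=2^j$ satisfy $1\leq a\leq N<2^ma$. There are $\pi\in\Pi_j$
and a vector $g$, constant on the blocks of $\pi$ and zero beyond them, such
that $0\leq g\leq f$ and
$$\|f-g\|^2\leq2\sum_{i<a}f_i^2+C\ell^{-3/5}\|f\|^2,$$
where $C$ is an absolute constant.

\vskip 1em \noindent \textsc{Proof:} Let $\beta=m/(K-1)=O(\ell^{-3/10})$. For
$0\leq r<K$ put $v_r=f_ae^{-r\beta}$ and $n_r=\#\{i:f_i\geq v_r\}$, and let
$q_r$ be the largest round integer not exceeding $n_r$. Since $a$ is round,
$a\leq q_r\leq N$. So the distinct $q_r$ form a set $\pi\in\Pi_j$. With
$v_K=0$, define
$$g'_i=\sum_{r<K}(v_r-v_{r+1})I(i\leq n_r),\qquad
g_i=\sum_{r<K}(v_r-v_{r+1})I(i\leq q_r).$$
Then $g'_i$ is the largest of $v_0,\ldots,v_K$ not exceeding $f_i$, and
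$0\leq g\leq g'\leq f$. If $i\geq a$ and $f_i\geq v_{K-1}$, then
$g'_i\geq e^{-\beta}f_i$. Also
$Nv_{K-1}^2\leq2^me^{-2m}af_a^2\leq e^{-m}\|f\|^2$. Hence
$$\|f-g'\|^2\leq\sum_{i<a}f_i^2+(\beta^2+e^{-m})\|f\|^2.$$
Further, $n_r-q_r\leq n_r/\ell$, so
$$\|g'-g\|^2\leq\|g'\|^2-\|g\|^2=\sum_{r<K}(v_r^2-v_{r+1}^2)(n_r-q_r)
\leq\|g'\|^2/\ell\leq\|f\|^2/\ell.$$
The two bounds together give the result.\done

\vskip 1em The following lemma is the main step. In it the law of the data
may change with $n$.

\stat{Lemma 4.} For each $n$, let $Y$ have any distribution and let
$P\{\delta=1\,|\,Y\}=H_n(Y)$ with $H_n$ non-decreasing. Let $t=t_n$ stay in a
compact subset of $(0,1)$, and let $x=x_n$ satisfy
$\lambda\leq x=O(\ell^{11/20})$. Put $\xi=(H_n(Y)-t)_+$ and
$D=\{2nE\,\kl(t+\xi,t)\}^{1/2}$. Suppose that
\begin{itemize}
\item[(i)] $\xi\leq\varepsilon_n$ for some positive constants
$\varepsilon_n\to0$;
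\item[(ii)] $D=O(x)$ and $D-x\to z\in[-\infty,\infty]$;
\item[(iii)] $nE(\xi-w)_+^2+2^{-m}nw^2P\{\xi>0\}=o(1/\ell)$ for some
$w=w_n\geq0$.
\end{itemize}
Then $P\{\hat\theta(x)>t\}\to\Phi(z)$.

\vskip 1em \noindent \textsc{Proof:} By Eq.(\ref{switch}) we must find the
limit of $P\{T(t)>x^2/2\}$.

\vskip .5em \noindent \emph{Step 1: conditioning.} Let $f_i=(\mu_i-t)_+$,
$N=\#\{i:f_i>0\}$ and $D_*=\{2\sum_i\kl(t+f_i,t)\}^{1/2}$. Then $D_*^2$ is a
sum of iid terms in $[0,C\varepsilon_n^2]$ and has mean $D^2$. Its variance
is thus at most $C\varepsilon_n^2D^2$, whence
$E(D_*-D)^2\leq C\varepsilon_n^2$. Next,
$$\sum_{i\leq2^{1-m}N}f_i^2\leq2\sum_i(f_i-w)_+^2+2^{2-m}Nw^2,$$
and by (iii) the right side has mean $o(1/\ell)$. So with probability tending
to one the left side is at most $1/\ell$ and
$|D_*-D|\leq\varepsilon_n^{1/2}$. It suffices to prove the claim
conditionally, along an arbitrary sequence of $Y$-samples with these two
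properties. Fix such a sequence and write $D$ for $D_*$. Then (ii) still
holds, and $\|f\|^2=(1+o(1))t(1-t)D^2$.

Let $j_0\geq0$ be the least integer with $N<2^{j_0+m}$, and let $a=2^{j_0}$.
Either $a=1$ or $a\leq2^{1-m}N$. Thus $a\leq N$ unless $N=0$, and
\begin{equation}\label{left}
\sum_{i<a}f_i^2\leq1/\ell.
\end{equation}

\noindent \emph{Step 2: a single likelihood ratio.} For
$\nu,\nu'\in(0,1)^n$ let
$$\Lambda(\nu,\nu')=\sum_i\Big[d_i\log\frac{\nu_i}{\nu'_i}
+(1-d_i)\log\frac{1-\nu_i}{1-\nu'_i}\Big],$$
and identify $t$ with the constant vector. For $0\leq g\leq f$, the variable
$\Lambda(t+g,t)$ depends only on $d_1,\ldots,d_N$. It is a sum of
independent, uniformly bounded terms. Its mean is
$$D^2/2-\sum_i\kl(t+f_i,t+g_i)=D^2/2-O(\|f-g\|^2),$$
and its variance is $(1+o(1))\|g\|^2/(t(1-t))$.

Suppose $z>-\infty$ and $\|f-g\|^2=o(x)$. Then $D$ is of exact order $x$, the
variance is $(1+o(1))D^2$, and $(D^2-x^2)/(2D)\to z$. By the central limit
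theorem, for any constants $u_n=o(x)$,
\begin{equation}\label{clt}
P\{\Lambda(t+g,t)+u_n>x^2/2\}\to\Phi(z).
\end{equation}
If $z=-\infty$, Eq.(\ref{clt}) holds with $g=f$ by Chebyshev's inequality,
because $(x^2-D^2)/x\to\infty$ and the variance is $O(x^2)$.

\vskip .5em \noindent \emph{Step 3: lower bound.} We may assume $z>-\infty$,
so that $N\geq1$ for large $n$. Take $\pi$ and $g$ from Lemma 3. By
Eq.(\ref{left}), $\|f-g\|^2=O(\ell^{-3/5}x^2)=o(x)$. A block $B$ contributes
to $\Lambda(t+g,t)$ the amount
$$|B|\{\kl(\bar d_B,t)-\kl(\bar d_B,t+\bar g_B)\}\leq|B|\,\kl_+(\bar d_B,t).$$
So $T(t)\geq\Lambda(t+g,t)$, and Eq.(\ref{clt}) gives
$\liminf P\{T(t)>x^2/2\}\geq\Phi(z)$.

\vskip .5em \noindent \emph{Step 4: upper bound, distant scales.} For the
upper bound we may assume $\mu=t+f$, by monotonicity. Call $\pi$ \emph{near}
if it lies in some $\Pi_j$ with $j_0-m\leq j\leq j_0+2m$, and \emph{distant}
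otherwise. For large $n$, every distant $\pi$ satisfies
\begin{equation}\label{far}
\sum_B|B|\bar f_B^2\leq1/\ell.
\end{equation}
Indeed, if $\pi\in\Pi_j$ with $j<j_0-m$, all blocks lie below $a$ and
Eq.(\ref{left}) applies. If $j>j_0+2m$, the first block has length greater
than $2^mN$. It then contains every $i$ with $f_i>0$, and by the
Cauchy--Schwarz inequality the sum is at most $2^{-m}\|f\|^2=o(1/\ell)$.

For $t\leq s$ in a compact subset of $(0,1)$ and $0\leq y\leq1$, we have
$$\sqrt{\kl_+(y,t)}\leq\sqrt{\kl_+(y,s)}+C(s-t).$$
For $y\leq s$ this holds because $\kl_+(y,t)\leq\kl(s,t)$. For $y>s$ it
follows from Eq.(\ref{quad}) and the identity
$$\kl(y,t)=\kl(y,s)+\kl(s,t)+(y-s)\log\frac{s(1-t)}{t(1-s)}.$$
Apply it with $y=\bar d_B$ and $s=\bar\mu_B$. By Minkowski's inequality and
Eq.(\ref{far}), $\sqrt{T_\pi(t)}\leq\sqrt{R_\pi^+}+C\ell^{-1/2}$ for distant
$\pi$. Since $x\geq\lambda$ and $\lambda\ell^{-1/2}$ is bounded, Lemma 1 and
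Eq.(\ref{gamma})--(\ref{lambda}) give
$$P\Big\{\max_{\pi\ \mathrm{distant}}T_\pi(t)>x^2/2\Big\}
\leq|\Pi|\,P\{\Gamma>\lambda^2/2-C\}\leq e^{C-K}\to0.$$

\noindent \emph{Step 5: upper bound, near scales.} Let $\mu^\pi$ equal
$\bar\mu_B$ on each block $B$ of $\pi$, and $t$ beyond the blocks. Then
$$T_\pi(t)\leq\sum_B|B|\,\kl(\bar d_B,t)
=\Lambda(\mu,t)+\Lambda(\mu^\pi,\mu)+R^+_\pi+R^-_\pi.$$
Here $E\exp\Lambda(\mu^\pi,\mu)=1$, and $E\exp(R^\pm_\pi/2)\leq2^K$ by Lemma
1. There are at most $(3m+1)(2\ell m)^K=\exp O(K\log\ell)$ near sets. Apply
Markov's inequality to the three exponentials and sum over these sets. With
probability tending to one, we get
$$\max_{\pi\ \mathrm{near}}T_\pi(t)\leq\Lambda(t+f,t)+CK\log\ell.$$
Since $K\log\ell=o(x)$, Eq.(\ref{clt}) with $g=f$ and Step 4 give
$\limsup P\{T(t)>x^2/2\}\leq\Phi(z)$.\done

\vskip 1em We can now state the main result. The case of most interest is
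$x=\lambda=\sqrt{2\log\log n}+o(1)$; larger thresholds are used in Corollary
1.

\stat{Theorem 2.} Assume A.1, and let $x=x_n$ satisfy
$\lambda\leq x=O(\ell^{11/20})$.
\begin{itemize}
\item[(a)] As $n\to\infty$, $(\hat p(x)-p)/e_n(x)\toP1$.
\item[(b)] As $n\to\infty$ through the regular sample sizes,
$$Z_n(x):=\sqrt{2nJ(1-\hat p(x))}-x\ \tod\ \mbox{Normal }(0,1).$$
Thus the convergence always holds along a set of logarithmic density one, and
it holds along all $n$ under either condition of Lemma 2, Part (b).
\item[(c)] In Example 1, $(\hat p-p-r_n)/s_n\tod\mbox{Normal }(0,1)$,
uniformly for $(\alpha,p)$ in compact subsets of $(0,\infty)\times(0,1)$.
\end{itemize}

\noindent \textsc{Proof:} (a) Let $e=e_n(x)$ and
$\xi_0=(H(Y)-\theta+e)_+\in[0,e]$. Then $e\to0$ and
$nE\xi_0^2\sim\sigma^2x^2$. Fix $0<\eta<1/2$. We apply Lemma 4 to two
modifications of $H$. In each, $D=O(x)$ and the positive values of $\xi$ lie
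within a fixed factor of one another. Taking $w$ to be their supremum, we get
(iii), since $2^{-m}nw^2P\{\xi>0\}=O(2^{-m}x^2)$.

First let $t=\theta-(1+\eta)e$ and
$$H_n=\{t+c_n(H-t)\}I(H>\theta-e)\leq H,$$
with $c_n\in(0,1]$ chosen so that $E\xi^2=(1+\eta)^2E\xi_0^2$. This is
possible because $H(Y)-t=\xi_0+\eta e\geq(1+\eta)\xi_0$ when $\xi_0>0$. The
positive values of $\xi$ lie in $[c_n\eta e,c_n(1+\eta)e]$, and
$D/x\to1+\eta$. By Lemma 4 and monotonicity, $P\{\hat\theta(x)>t\}\to1$.

Next let $t=\theta-(1-2\eta)e$ and $H_n=H+\eta eI(H>t)\geq H$, which is at
most $1$ for large $n$. Now
$\xi=(\xi_0-\eta e)I(\xi_0>2\eta e)\leq(1-\eta)\xi_0$. Its positive values
lie in $[\eta e,e]$, and $\limsup D/x\leq1-\eta$. By Lemma 4 and
monotonicity, $P\{\hat\theta(x)>t\}\to0$. As $\eta$ is arbitrary, Part (a)
follows.

\noindent (b) Fix a real $z$, and let $t=\theta-e_n(x+z)$. For large $n$ we
have $1/\ell\leq x+z\leq\ell$ and $\{Z_n(x)<z\}=\{\hat\theta(x)>t\}$. We
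apply Lemma 4 with $H_n=H$. Here $D=x+z$, so (i) and (ii) hold. For (iii)
take $w=e_n(x+z)-e_n(1/\ell)$. By Eq.(\ref{quad}),
$$nE(\xi-w)_+^2\leq\tfrac12nJ(\theta-e_n(1/\ell))=\ell^{-2}/4,\qquad
nw^2Q(e_n(1/\ell))\leq nE\xi^2\leq\ell^2/4.$$
Also $P\{\xi>0\}\leq Q(e_n(\ell))$. For regular $n$ the expression in (iii)
is therefore at most $\ell^{-2}+2^{-m/2}\ell^2=o(1/\ell)$. Hence
$P\{Z_n(x)<z\}\to\Phi(z)$.

\noindent (c) Let $(\alpha,p)$ vary with $n$ in a compact set. By
Eq.(\ref{en}), $e_n(\ell)\to0$ and
$Q(e_n(\ell))/Q(e_n(1/\ell))=O(\ell^4)$. So the proof of Part (b) applies
unchanged, and $P\{\hat p-p<e_n(\lambda+z)\}\to\Phi(z)$ for every $z$. By
Eq.(\ref{en}) and Lemma 1, $e_n(\lambda+z)=r_n+(z+o(1))s_n$.\done

\head{Confidence intervals.} Lemma 1, Part (c), gives upper confidence bounds
for $p$ that are valid for all $n\geq16$, $F$ and $G$. For two-sided
intervals the centring in Theorem 2 has to be estimated. This can be done
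when the Koziol--Green relation holds approximately in the tail.

\stat{Assumption A.2.} $G$ is continuous and, for some unknown $L,\alpha>0$,
$b(u)=\theta Lu^\alpha\{1+O(1/\log\log(1/u))\}$ as $u\downarrow0$.

\vskip 1em We extrapolate from three thresholds, in the manner of Pickands
(1975). Let $\tau=\ell^{1/40}$ and $\hat p_j=\hat p(2^j\tau\sqrt{2\ell})$ for
$j=0,1,2$. Put
$$\hat\kappa=\log_2\frac{\hat p_2-\hat p_1}{\hat p_1-\hat p_0},\qquad
\hat r=\frac{\hat p_1-\hat p_0}{(2^{\hat\kappa}-1)\tau^{\hat\kappa}},\qquad
\hat s=\frac{\hat\kappa\hat r}{\sqrt{2\ell}},$$
with arbitrary values when these are undefined.

\stat{Corollary 1.} Under A.2,
$(\hat p-\hat r-p)/\hat s\tod\mbox{Normal }(0,1)$ and $\hat s/s_n\toP1$.

\vskip 1em \noindent \textsc{Proof:} Since $Q(\varepsilon)$ is the length of
$\{u:b(u)<\varepsilon\}$, we have
$Q(\varepsilon)\sim(\varepsilon/(\theta L))^{1/\alpha}$. So A.1 holds, all
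large $n$ are regular, and $e_n(\ell)\leq n^{-c}$. Uniformly for
$\varepsilon\leq n^{-c}$, the relative error in this formula for $Q$ is
$O(1/\ell)$. Hence Eq.(\ref{en}) holds with $O(1/\ell)$ in place of
$O(n^{-c})$. By Theorem 2, Part (b), with probability tending to one,
$$\hat p(x)-p=e_n(x+Z_n(x))=r_n\big(x/\sqrt{2\ell}\big)^\kappa
\{1+\kappa Z_n(x)/x+O_P(1/\ell)\}.$$
For $x=\lambda$ this gives $(\hat p-p-r_n)/s_n\tod\mbox{Normal }(0,1)$. For
the other three thresholds it gives
$\hat p_j-p=r_n(2^j\tau)^\kappa\{1+O_P(\ell^{-21/40})\}$. Therefore
$\hat\kappa=\kappa+O_P(\ell^{-21/40})$ and
$\hat r-r_n=O_P(r_n\ell^{-21/40}\log\ell)=o_P(s_n)$. Both claims follow.\done

\stat{Remark 2.} The standard error $s_n$ is of order
$n^{-\alpha/(2\alpha+1)}(\log\log n)^{-1/(4\alpha+2)}$. By Theorem 1, the
limits of Sen and Tan hold under A.2 only if $k^{-1/2}$ is of larger order
than $n^{-\alpha/(2\alpha+1)}$. So the intervals from Corollary 1 are shorter
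in order than theirs, even if the cut-off is chosen with knowledge of
$\alpha$. The coverage is asymptotic for each fixed law satisfying A.2. It is
not claimed to be uniform over the larger classes of the next section.

\sect{5. Optimality}

Fix a continuous $G$ and constants $L>0$, $0<\alpha_0<\alpha_1$ and
$0<p_0<p_1<1$. Let $\Omega$ be the set of all $\omega=(\alpha,p,F)$, with $F$
a distribution function on $[0,\infty)$, such that
$$\alpha_0\leq\alpha\leq\alpha_1,\qquad p_0\leq p\leq p_1,\qquad
\bar F\leq L\bar G^\alpha\mbox{ on }[0,\infty).$$
It is complete under the metric $|\alpha-\alpha'|+|p-p'|+\sup|F-F'|$. Fix a
real $z$ and let $\rho_n(\alpha,p)=r_n+zs_n$, with $r_n,s_n$ as in
Eq.(\ref{rn}). For a sequence of estimators $\tilde p=\tilde p_n$ put
$$\Psi_n(\omega)=P_\omega\{|\tilde p-p|\leq\rho_n(\alpha,p)\}.$$
The estimators may depend on $G$, $z$ and all the constants just fixed.

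\stat{Theorem 3.}
\begin{itemize}
\item[(a)] For $\tilde p=\hat p$, $\liminf_n\inf_\Omega\Psi_n\geq\Phi(z)$.
\item[(b)] For any $\tilde p$ and any non-empty open $O\subset\Omega$,
$\limsup_n\inf_O\Psi_n\leq\Phi(z)$. Consequently
$$\lim_{n\to\infty}\ \sup_{\tilde p}\ \inf_{\omega\in\Omega}
P_\omega\{|\tilde p-p|\leq r_n+zs_n\}=\Phi(z),$$
and $\hat p$ attains this limit for all $z$ at once.
\item[(c)] For any $\tilde p$, $\liminf_n\Psi_n(\omega)\leq\Phi(z)$ at every
fixed $\omega$ outside a set of the first category, and hence on a dense
subset of $\Omega$.
\end{itemize}

\noindent \textsc{Proof:} (a) For given $(\alpha,p)$, the smallest $F$
allowed in $\Omega$ is that of Example 1. By monotonicity it minimizes
$P\{\hat p-p\leq\rho_n\}$. Now use Theorem 2, Part (c), and the bound
$P\{\hat p<p\}\leq e^{-K}$.

\noindent (b) The set $O$ contains a point $(\alpha^*,p^*,F^*)$ with
$\alpha^*>\alpha_0$ and $p^*<p_1$. To see this, start from any point of $O$,
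move $\alpha$ and $p$ slightly, and replace $F$ by
$\max(F,1-L\bar G^\alpha)$. Let $\theta^*=1-p^*$ and $H^*=\theta^*F^*$. Fix
$t\in(1-p_1,\theta^*)$ and a non-degenerate interval
$A=[\alpha^*-\eta,\alpha^*]\subset[\alpha_0,\alpha_1]$. Let
$H_0=\min(H^*,t)$, and for $\alpha\in A$ define
$$\varepsilon_\alpha=(1+1/\ell)\rho_n(\alpha,1-t),\qquad
\theta_\alpha=t+\varepsilon_\alpha,\qquad
H_\alpha=\max\{H_0,\theta_\alpha(1-L\bar G^\alpha)\}.$$
All estimates below are uniform in $\alpha\in A$.

For large $n$ we have $t<\theta_\alpha\leq\theta^*$, and so
$\theta_\alpha(1-L\bar G^\alpha)\leq\theta^*(1-L\bar G^{\alpha^*})_+\leq H^*$.
It follows that $H_0\leq H_\alpha\leq H^*$, that
$$H_\alpha-H_0=(\varepsilon_\alpha-\theta_\alpha L\bar G^\alpha)_+,$$
and that $H_0=t$ wherever this difference is positive. The point
$\omega_\alpha=(\alpha,1-\theta_\alpha,H_\alpha/\theta_\alpha)$ lies in
$\Omega$. Since $|H_\alpha-H^*|\leq\theta^*-t$, it lies in $O$ if $\eta$ and
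$\theta^*-t$ were fixed small enough.

Let $P_\alpha$ and $P_0$ be the laws of the sample under $H_\alpha$ and
$H_0$, and let $\Lambda_\alpha=\log(dP_\alpha/dP_0)$. Under $P_\alpha$ this
is a sum of iid terms of size $O(\varepsilon_\alpha)$. Its mean is
$D_\alpha^2/2:=nJ(t)$, where $J$ is computed for Example 1 with parameters
$(\alpha,1-\theta_\alpha)$. We have
\begin{equation}\label{rho}
\rho_n(\alpha,1-\theta_\alpha)=\rho_n(\alpha,1-t)\{1+O(n^{-c})\}
=\frac{\varepsilon_\alpha}{1+1/\ell}\{1+O(n^{-c})\},
\end{equation}
so Eq.(\ref{en}) gives $D_\alpha=\sqrt{2\ell}+z+o(1)$. Expanding the
logarithms shows that the variance of $\Lambda_\alpha$ is
$$(1+o(1))\frac{nE(H_\alpha(Y)-H_0(Y))^2}{t(1-t)}=(1+o(1))D_\alpha^2.$$
By the central limit theorem,
\begin{equation}\label{np}
P_\alpha\{\Lambda_\alpha>\ell-\log\ell\}\to\Phi(z).
\end{equation}

Let $E_\alpha=\{|1-\tilde p-\theta_\alpha|\leq
\rho_n(\alpha,1-\theta_\alpha)\}$. By Eq.(\ref{rho}), for large $n$ this
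event implies
$\varepsilon_\alpha/(2\ell)\leq1-\tilde p-t\leq2\varepsilon_\alpha$, and hence
$$\log(1-\tilde p-t)=-\frac{\alpha}{2\alpha+1}\log n+O(\log\ell).$$
For a given sample this confines $\alpha$ to an interval of length
$O(\log\ell/\log n)$. Thus $\int_AP_0(E_\alpha)d\alpha=O(\log\ell/\log n)$,
and we can choose $\alpha=\alpha_n\in A$ with
$P_0(E_\alpha)=O(\log\ell/\log n)$. For this $\alpha$, by Eq.(\ref{np}),
$$\Psi_n(\omega_\alpha)=P_\alpha(E_\alpha)\leq
P_\alpha\{\Lambda_\alpha>\ell-\log\ell\}+\frac{\log n}{\ell}P_0(E_\alpha)
=\Phi(z)+o(1).$$
This proves the bound. The minimax statement follows from Part (a) and the
case $O=\Omega$.

\noindent (c) For fixed $n$, the law of the sample is continuous in $\omega$
in total variation, and $\rho_n$ is continuous. By Fatou's lemma $\Psi_n$ is
upper semi-continuous. Therefore the sets
$$\{\omega:\Psi_n(\omega)\geq\Phi(z)+1/j\mbox{ for all }n\geq j\},\qquad
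j\geq16,$$
are closed. By Part (b) they have empty interior. Their union is the set
where $\liminf_n\Psi_n>\Phi(z)$, and its complement is dense by Baire's
theorem.\done

\stat{Remark 3.} Let $\tilde p$ be an upper confidence bound for $p$ with
asymptotic level $1-\gamma$, uniformly on $\Omega$. Letting $z\to-\infty$ in
Part (b) gives, for each $\eta>0$,
$$\limsup_n\inf_\Omega P_\omega\{\tilde p-p\leq(1-\eta)r_n\}\leq\gamma.$$
On the other hand, $P_\omega\{0\leq\hat p-p\leq(1+\eta)r_n\}\to1$ uniformly
on $\Omega$. This is the current-status counterpart of the sharp constant
that Armstrong (2015) conjectured for Gaussian regression, and it holds for
all $\alpha>0$. Theorem 3 also describes the transition around the constant,
which has relative width $(\log\log n)^{-1/2}$.

\stat{Remark 4.} The optimality above concerns error probabilities over
$\Omega$. It does not concern mean squared error, and it does not exclude
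doing better at particular laws, as Corollary 1 shows. At non-regular sample
sizes we have proved Part (a) of Theorem 2 but not the normal law. Finally,
our remainder terms decay only as powers of $\log\log n$, so the normal
approximations may be poor at practical sample sizes. The bound in Lemma 1,
Part (c), is valid for every $n\geq16$.

\vskip 3em {\centerline {\bf REFERENCES}}
\begin{description}
\item Armstrong, T.B. (2015). Adaptive testing on a regression function at a
point. \emph{Ann. Statist.} \textbf{43}, 2086--2101.
\item Armstrong, T.B. \& Koles\'ar, M. (2018). A simple adjustment for
bandwidth snooping. \emph{Rev. Econ. Stud.} \textbf{85}, 732--765.
\item Babii, A. \& Kumar, R. (2023). Isotonic regression discontinuity
designs. \emph{J. Econometrics} \textbf{234}, 371--393.
\item Banerjee, M. \& Wellner, J.A. (2001). Likelihood ratio tests for
monotone functions. \emph{Ann. Statist.} \textbf{29}, 1699--1731.
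\item Berkson, J. \& Gage, R.P. (1952). Survival curve for cancer patients
following treatment. \emph{J. Amer. Statist. Assoc.} \textbf{47}, 501--515.
\item Birg\'e, L. (1987). On the risk of histograms for estimating decreasing
densities. \emph{Ann. Statist.} \textbf{15}, 1013--1022.
\item Carpentier, A. \& Kim, A.K.H. (2015). Adaptive and minimax optimal
estimation of the tail coefficient. \emph{Statist. Sinica} \textbf{25},
1133--1144.
\item D\"umbgen, L. \& Spokoiny, V.G. (2001). Multiscale testing of
qualitative hypotheses. \emph{Ann. Statist.} \textbf{29}, 124--152.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded
random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.
\item Ingster, Yu.I. \& Suslina, I.A. (2003). \emph{Nonparametric
goodness-of-fit testing under Gaussian models.} Springer, New York.
\item Kulikov, V.N. \& Lopuha\"a, H.P. (2006). The behavior of the NPMLE of a
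decreasing density near the boundaries of the support. \emph{Ann. Statist.}
\textbf{34}, 742--768.
\item Lam, K.F. \& Xue, H. (2005). A semiparametric regression cure model
with current status data. \emph{Biometrika} \textbf{92}, 573--586.
\item Lepski, O.V. \& Spokoiny, V.G. (1997). Optimal pointwise adaptive
methods in nonparametric estimation. \emph{Ann. Statist.} \textbf{25},
2512--2546.
\item Lepski, O.V. \& Tsybakov, A.B. (2000). Asymptotically exact
nonparametric hypothesis testing in sup-norm and at a fixed point.
\emph{Probab. Theory Related Fields} \textbf{117}, 17--48.
\item Ma, S. (2009). Cure model with current status data. \emph{Statist.
Sinica} \textbf{19}, 233--249.
\item Maller, R.A. \& Zhou, X. (1996). \emph{Survival analysis with long-term
survivors.} Wiley, Chichester.
\item Pickands, J. (1975). Statistical inference using extreme order
statistics. \emph{Ann. Statist.} \textbf{3}, 119--131.
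\item Rivera, C. \& Walther, G. (2013). Optimal detection of a jump in the
intensity of a Poisson process or in a density with likelihood ratio
statistics. \emph{Scand. J. Statist.} \textbf{40}, 752--769.
\item Robbins, H., Siegmund, D. \& Wendel, J. (1968). The limiting
distribution of the last time $s_n\geq n\varepsilon$. \emph{Proc. Nat. Acad.
Sci.} \textbf{61}, 1228--1230.
\item Sen, A. \& Tan, F. (2007). Cure-rate estimation under Case-1 interval
censoring. arXiv:math/0701358.
\item Woodroofe, M. \& Sun, J. (1993). A penalized maximum likelihood
estimate of $f(0+)$ when $f$ is non-increasing. \emph{Statist. Sinica}
\textbf{3}, 501--515.
\end{description}

\end{document}
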